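# Bounding Linear Regions of Deep Neural Networks with Leaky and Monotone Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Serra, Tjandraatmadja, and Ramalingam bounded the number of linear regions of a rectifier network by tracking the dimension that is lost when units output zero. We ask what remains of their bound when units leak, so that no activation loses any dimension. We show (i) that the same bound holds for leaky rectifier networks of equal widths, and extends to all monotone piecewise linear activations; (ii) that it holds for arbitrary widths, up to a factor that is polynomial in the widths at fixed depth; and (iii) that for every architecture it gives the true order of the maximal number of regions as the number of breakpoints per unit grows. The upper bounds come from reading the network in both directions. With $L\ge3$ layers of even width $n$, at least $n$ inputs, and $p$ breakpoints per unit, monotone activations yield a maximum of $(1+o(1))\binom{n}{n/2}^Lp^{nL/2}$ regions, whereas unrestricted activations yield $(p+1)^{nL}$.

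## 1 Introduction

A deep neural network (DNN) with piecewise linear (PWL) activations divides its input space into regions on which it is affine. The number of these linear regions is a common measure of what an architecture can express. Most of the theory concerns rectified linear units (ReLUs), although practice also uses leaky and parametric rectifiers (Maas et al., 2013; He et al., 2015), clipped units, and learned splines (Bohra et al., 2020).

For ReLUs, Pascanu et al. (2014) and Montúfar et al. (2014) construct networks whose number of regions is exponential in the depth. Raghu et al. (2017) and Montúfar (2017) give upper bounds with one factor per layer. Serra et al. (2018) obtain a smaller bound in which the layers interact: a region with few active units has an image of low dimension, so later layers cannot cut it into many parts. From this they derive a bottleneck effect, and they show that shallow networks have more regions than deep ones when the input dimension is large. Hinz and van de Geer (2019) and Hinz (2021) develop the same mechanism further. For general PWL activations, the known upper bounds still have product form (Goujon et al., 2024), as do those for Kolmogorov–Arnold networks (Su and Liu, 2026).

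The argument of Serra et al. breaks down if $\max\{0,t\}$ is replaced by $\max\{\alpha t,t\}$, however small $\alpha>0$ is. No unit is then ever zeroed out, and a network of constant width can have full rank on every region. One may therefore expect leaky networks to escape the bound. Do they?

**Main Contributions**

We find that the bound is a consequence of monotonicity. Table 1 compares our results with the product bound.

- For equal widths, the bound of Serra et al. holds unchanged for leaky rectifiers. A weighted form holds for a PWL activation if and only if that activation is monotone. (See Section 3.1.)
- For arbitrary widths, it holds up to a factor $\prod_l(n_l+1)$. Each of its terms is asymptotically attainable, which determines the order of the maximum in the number of breakpoints for every architecture. (See Sections 3.2 and 3.3.)
- Leaky rectifiers attain the bound exactly for two layers with large input dimension, and for width two at every depth. (See Section 4.)

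| Activations and width | Product bound | This paper |
|---|---|---|
| Leaky, $n=2$ | $4^L$ | exactly $3^L+L$ |
| Leaky, $n$ odd | $2^{nL}$ | at most $(L+1)\,2^{(n-1)L}$ |
| Monotone, $p$ breakpoints, $n$ even, $L\ge3$ | $(p+1)^{nL}$ | $(1+O(1/p))\binom{n}{n/2}^Lp^{nL/2}$ |

*Table 1: The maximal number of regions for $L$ layers of width $n$ and at least $n$ inputs.*

## 2 Notations and Background

A network has $n_0$ inputs and $L$ hidden layers of widths $n_1,\dots,n_L\ge1$. Starting from $h^0=x$, it computes

$$g^l=W^lh^{l-1}+b^l,\qquad h^l_i=\sigma^l_i(g^l_i),$$

and its output is an affine function of $h^L$. Each activation $\sigma^l_i:\mathbb R\to\mathbb R$ is continuous, has $p\ge1$ breakpoints, and is affine on the $p+1$ intervals that they determine. Activations may differ between units. The slope need not change at a breakpoint, so units with fewer breakpoints are included.

The network is *monotone* if each activation is nondecreasing or nonincreasing. The ReLU and the leaky rectifier $\max\{\alpha t,t\}$, with $0<\alpha<1$, are monotone with $p=1$.

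**Activation Pattern:** The *state* of a unit is the number of its breakpoints that lie strictly below $g^l_i$. The activation pattern of an input lists the states of all units. We define regions by patterns, as Serra et al. do.

**Definition 1.** A *linear region* is a nonempty set consisting of all inputs with a given activation pattern. Those of its inputs at which no $g^l_i$ is a breakpoint form an *open region*, provided that there are any.

An open region is an open convex set on which every $g^l$ and $h^l$ is affine. Let $R_p=R_p(n_0,\dots,n_L)$ be the maximal number of linear regions of a monotone network. Counting the distinct affine pieces of a scalar output gives the same maximum (see Appendix B).

A *grid* in $\mathbb R^n$ is a finite set of hyperplanes of the form $u_i=t$. Its *cells* are the connected components of the complement of their union. Its *flats* are the nonempty intersections of its hyperplanes, including $\mathbb R^n$ itself. The breakpoints of layer $l$ define a grid in the space of $g^l$, which has

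$$m_l(j)=\binom{n_l}{j}p^j$$

flats of codimension $j$. If the activations are strictly increasing, they map this grid to another grid in the space of $h^l$. The states of the layer can then be read on either side of it. This is our only use of monotonicity.

## 3 Tighter Bounds for Monotone Networks

For arbitrary PWL activations, Goujon et al. (2024, Theorem 2) bound the number of regions by

$$\prod_{l=1}^L\sum_{j=0}^{d_l}m_l(j),\qquad d_l=\min\{n_0,\dots,n_l\}.\tag{1}$$

For $p=1$ this is the bound of Montúfar (2017). Serra et al. use the index set

$$J=\{j\in\mathbb Z^L:\ 0\le j_l\le\min\{n_0,n_l\}\ \text{ for all } l,\quad j_k+j_l\le n_k\ \text{ for all }k<l\}.$$

Let

$$B_p=\sum_{j\in J}\prod_{l=1}^Lm_l(j_l),\qquad T_p=\max_{j\in J}\prod_{l=1}^Lm_l(j_l).$$

Their Theorem 1 states that a ReLU network has at most $B_1$ regions.

### 3.1 An Upper Bound for Equal Widths

**Theorem 1.** *If the widths $n_1,\dots,n_{L-1}$ differ from each other by at most one, then $R_p\le B_p$. When $n_0\ge n_1$, it suffices that $n_2,\dots,n_{L-1}$ do.*

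In particular, the theorem covers every network with two hidden layers, and every network with three hidden layers and $n_0\ge n_1$. We point out two consequences before proving it.

**1. Half of the width is available.** With equal widths $n$, at most one index of $j\in J$ can exceed $n/2$. Combining this with the lower bound of Section 3.3 gives the following.

**Corollary 2.** *Let all layers have width $n$. Let $e=\min\{n_0,\lfloor n/2\rfloor\}$ and $\rho=\sum_{j\le e}\binom njp^j$. Then*

$$R_p\le\rho^L+L\big((p+1)^n-\rho\big)\rho^{L-1},$$

*and $R_p\ge\binom ne^L(p-3)^{eL}$ for $p\ge4$. If $n$ is even, $n_0\ge n/2$, and $L\ge3$, then as $p\to\infty$,*

$$R_p=\big(1+O(1/p)\big)\binom{n}{n/2}^Lp^{nL/2}.$$

Serra et al. show that, for equal widths and $L\ge2$, the ratio $B_1/2^{nL}$ is less than one and tends to zero as $L$ grows. A single layer of $nL$ leaky units has $2^{nL}$ regions when $n_0\ge nL$. Their comparison of deep and shallow networks therefore holds for leaky rectifiers as well.

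**2. Monotonicity is necessary.** For width one, $B_p=1+pL$. Hence the next proposition shows that every activation that is not monotone violates the bound at some depth.

**Proposition 3.** *Let $n_0\ge n$. With any PWL activation that is not monotone, $L$ layers of width $n$ can have $2^{nL}$ regions or more. With a zigzag activation they can have $(p+1)^{nL}$.*

Both statements are proved in Appendix A.

To prove Theorem 1, we count something more general than regions. Consider a network $F:\mathbb R^d\to\mathbb R^c$, where $d,c\ge0$. Call an open region *regular* if it contains a zero of $F$ and the linear part of $F$ on it has rank $c$. When $c=0$, all open regions are regular.

For a list of widths $\mathbf n=(n_1,\dots,n_L)$, let $Z(d;\mathbf n;c)$ be the maximal number of regular regions when all activations are strictly increasing. Let $Z(\infty;\mathbf n;c)$ be its maximum over $d$, and write $\mathbf n_{a:b}=(n_a,\dots,n_b)$. Note that $Z(d;\mathbf n;c)=0$ if $c>d$. We allow the empty list, for which $F$ is affine and $Z=1$ whenever $c\le d$.

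**Lemma 4.** $R_p=Z(n_0;\mathbf n;0)$.

Let $C\subseteq\mathbb R^n$ be convex and relatively open, that is, open in its affine hull. A flat that fixes the coordinates in $I$ *crosses* $C$ if it meets $C$ and the affine hull of $C$ projects onto $\mathbb R^I$. The next lemma is a version of the classical deletion and restriction count for arrangements (Zaslavsky, 1975).

**Lemma 5.** *The number of cells of a grid that meet $C$ is at most the number of its flats that cross $C$.*

Lemmas 4 and 5 are proved in Appendix B. We now use Lemma 5 to remove a layer from either end of a network.

**Lemma 6.** *For $L\ge1$, $0\le d\le\infty$, $c\ge0$, and $0\le k\le L$,*

$$Z(d;\mathbf n;0)\le\sum_{j=0}^{n_L}m_L(j)\,Z(d;\mathbf n_{1:L-1};j),\tag{2}$$

$$Z(d;\mathbf n;c)\le\sum_{j=0}^{n_1}m_1(j)\,Z(n_1-j;\mathbf n_{2:L};c),\tag{3}$$

$$Z(d;\mathbf n;c)\le Z(d;\mathbf n_{1:k};0)\;Z(\infty;\mathbf n_{k+1:L};c).\tag{4}$$

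*Proof.* It suffices to treat finite $d$.

For (2), let $\Omega$ be an open region of the first $L-1$ layers. The set $g^L(\Omega)$ is convex and relatively open. The open regions inside $\Omega$ correspond to the cells of the grid of layer $L$ that meet this set. By Lemma 5, the total number of open regions is at most the number of pairs $(\Omega,E)$ in which the flat $E$ crosses $g^L(\Omega)$.

Fix a flat $E=\{u:u_I=t\}$ with $|I|=j$. It crosses $g^L(\Omega)$ exactly when $\Omega$ is regular for the network $x\mapsto g^L_I(x)-t$. Thus $E$ occurs in at most $Z(d;\mathbf n_{1:L-1};j)$ pairs.

For (3), write $F(x)=G(h^1(x))$, where $G:\mathbb R^{n_1}\to\mathbb R^c$ has widths $\mathbf n_{2:L}$. Let $x$ be a zero in a regular region of $F$. Then $h^1(x)$ lies in a regular region $\Omega$ of $G$, and hence in the relatively open convex set $C_\Omega=\Omega\cap G^{-1}(0)$. Since the activations are strictly increasing, $h^1(x)$ also lies in a cell of the grid formed by the images of the breakpoints. That cell and $\Omega$ determine the pattern of $x$. By Lemma 5, it suffices to count the pairs $(\Omega,E)$ in which a flat $E$ of this grid crosses $C_\Omega$.

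For such a pair, let $A$ be the linear part of $G$ on $\Omega$. The direction space of $C_\Omega$ is $\ker A$. Since $E$ crosses $C_\Omega$, this kernel and the direction space of $E$ together span $\mathbb R^{n_1}$. So $A$ still has rank $c$ along $E$, and $\Omega\cap E$ is a regular region of $G|_E$. If $E$ has codimension $j$, then $G|_E$ is a network with $n_1-j$ inputs. Thus $E$ occurs in at most $Z(n_1-j;\mathbf n_{2:L};c)$ pairs.

For (4), split the pattern of a regular region after layer $k$. The first part is the pattern of an open region of the first $k$ layers. By the chain rule, the second part is the pattern of a regular region of the remaining network, whose input is $h^k$. ∎

We extend the index set in the same way. For $c\le d$, let

$$J(d;\mathbf n;c)=\{j\in\mathbb Z^L:\ 0\le j_l\le\min\{d,n_l-c\}\ \text{ for all }l,\quad j_k+j_l\le n_k\ \text{ for all }k<l\},$$

and let this set be empty for $c>d$. Let $B(d;\mathbf n;c)$ and $T(d;\mathbf n;c)$ be the sum and the maximum of $\prod_lm_l(j_l)$ over it, both zero if it is empty. Then $J=J(n_0;\mathbf n;0)$, and the definition gives

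$$j\in J(d;\mathbf n;c)\iff0\le j_L\le n_L-c\ \text{ and }\ j_{1:L-1}\in J(d;\mathbf n_{1:L-1};\max\{j_L,c\}),\tag{5}$$

$$j\in J(\infty;\mathbf n;c)\iff0\le j_1\le n_1\ \text{ and }\ j_{2:L}\in J(n_1-j_1;\mathbf n_{2:L};c).\tag{6}$$

Consequently, $B$ satisfies (2) with equality, and it satisfies (3) with equality when $d=\infty$.

*Proof of Theorem 1.* We first show that $Z(d;\mathbf n;c)\le B(d;\mathbf n;c)$ for all $d$ and $c$ when all widths in $\mathbf n$ differ by at most one. We use induction on $L$. The two sides are equal if $L=0$ or $c>d$, so let $L\ge1$ and $c\le d$.

Suppose that $n_l\ge d+c$ for every $l$. Then the constraints $j_l\le n_l-c$ are redundant. By (4) with $k=L$, followed by (2) and induction,

$$Z(d;\mathbf n;c)\le Z(d;\mathbf n;0)\le B(d;\mathbf n;0)=B(d;\mathbf n;c).$$

Otherwise some width is less than $d+c$, so all widths are at most $d+c$. Then the constraints $j_l\le d$ are redundant. By (3) and induction,

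$$Z(d;\mathbf n;c)\le B(\infty;\mathbf n;c)=B(d;\mathbf n;c).$$

This completes the induction.

One more application of (2) gives $Z(d;\mathbf n;0)\le B(d;\mathbf n;0)$ with an arbitrary last width. By Lemma 4, this proves the first statement. A further application of (3) gives $R_p\le B(\infty;\mathbf n;0)$ with an arbitrary first width as well. If $n_0\ge n_1$, the right side equals $B_p$, because every index is at most $n_1$. ∎

### 3.2 The Case of Arbitrary Widths

**Theorem 7.** *For every architecture and every $p$,*

$$R_p\le T_p\prod_{l=1}^L(n_l+1).$$

Since $T_p\le B_p$, this is the bound of Theorem 1 up to a factor that does not depend on $p$. If the depth is fixed and the widths grow proportionally, the factor is polynomial while $T_p$ is exponential. Thus leaky rectifiers obey the exponential rate of the ReLU bound for all proportions of widths.

With unequal widths, the input dimension may constrain some layers while the number of outputs constrains others, and then neither can be discarded. The next lemma finds a cut before which only the input matters, and after which only the output matters.

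**Lemma 8.** *If $c\le d$, then*

$$T(d;\mathbf n;c)=\min_{0\le k\le L}\ T(d;\mathbf n_{1:k};0)\;T(\infty;\mathbf n_{k+1:L};c).$$

The proof is in Appendix C. It rests on the concavity of $\log T$ as a function of $c$.

*Proof of Theorem 7.* We prove by induction on $L$ that, for all $d$ and $c$,

$$Z(d;\mathbf n;c)\le T(d;\mathbf n;c)\prod_l(n_l+1).$$

This is clear if $L=0$ or $c>d$.

If $c=0$, apply (2) and the induction hypothesis. By (5), each of the $n_L+1$ resulting terms is at most $T(d;\mathbf n;0)\prod_{l<L}(n_l+1)$. If $d=\infty$, argue in the same way with (3) and (6).

In the remaining case, apply (4) with a minimizing $k$ from Lemma 8. Both factors have at most $L$ layers. The first has $c=0$ and the second has $d=\infty$, so both have already been bounded. Multiplying their bounds proves the claim, and Lemma 4 gives the theorem. ∎

### 3.3 A Lower Bound for Every Architecture

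**Theorem 9.** *For each $p\ge4$ there is a strictly increasing activation with $p$ breakpoints such that the following holds. For every architecture and every $j\in J$, some network using only this activation has at least*

$$\prod_{l=1}^L\binom{n_l}{j_l}(p-3)^{j_l}$$

*linear regions.*

The proof is in Appendix D. As in Montúfar et al. (2014), each layer maps many regions onto a common open set, so that the regions of later layers are replicated. Our activation is the identity plus a sawtooth supported on a bounded interval. The outgoing weights cancel the identity part along $j_l$ directions, and every choice of $j_l$ units then folds the space at its own location. The cancellation leaves $n_l-j_l$ dimensions for later layers, which is exactly the constraint that defines $J$.

Theorems 7 and 9 together give the following.

**Corollary 10.** *For every architecture and every $p\ge4$,*

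$$T_{p-3}\le R_p\le T_p\prod_{l=1}^L(n_l+1).$$

*In particular, $R_p=\Theta(p^D)$ as $p\to\infty$, where $D=\max_{j\in J}(j_1+\dots+j_L)$.*

By comparison, the degree of (1) in $p$ is $d_1+\dots+d_L$.

## 4 Exact Counts for Leaky Rectifier Networks

The bound can also be attained with a single breakpoint.

**Theorem 11.** *Fix $0<\alpha<1$ and use the activation $\max\{\alpha t,t\}$ in every unit. The maximal number of linear regions equals $B_1$ in the following cases.*

*(a) If $L=2$ and $n_0\ge n_1$, it is $\sum_{j=0}^{n_1}\binom{n_1+n_2}{j}$.*

*(b) If every layer has width two, it is $3^L$ for $n_0=1$ and $3^L+L$ for $n_0\ge2$.*

The proof is in Appendix E. By part (a), the two-layer bottleneck effect, which Serra et al. prove for their bound, is a property of the true maximum for leaky rectifiers. Part (b) reaches a width that their one-dimensional construction excludes. See Holstermann (2023) for ReLU layers of that width.

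Leaking can strictly increase the maximum. For $n_0=n_1=3$ and $n_2=2$, part (a) gives 26 regions. With ReLUs, a first-layer pattern with $0,1,2,3$ active units has at most $1,3,4,4$ extensions, respectively. To reach $26=1+3\cdot3+3\cdot4+4$, the set $g^2=0$ would have to be a line meeting all three open two-dimensional faces of the orthant $\mathbb R^3_{\ge0}$. This is impossible, since the middle one of the three points would have only positive coordinates.

## 5 Discussion

For ReLUs, the constraint $j_k+j_l\le n_k$ arises because inactive units erase information. Our proofs obtain it without any erasure. Fixing $j_k$ monotone units at their breakpoints confines the output of layer $k$ to a single flat of dimension $n_k-j_k$, and a later layer can impose at most that many independent conditions on it. Theorem 9 shows that no element of $J$ is unattainable for monotone activations.

For networks with learned splines, the results measure the cost of requiring monotonicity. If $n_l\ge2n_0$ for all $l$, then $D=n_0L$, and the requirement does not change the order in $p$. If all widths equal an even number $n\le n_0$ and $L\ge2$, it halves the exponent.

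Two questions remain open. First, we do not know whether $R_p\le B_p$ holds for all widths with no additional factor. Second, the growth rate per layer of leaky networks is undetermined for large width $n\le n_0$. Parallel copies of Theorem 11(b) give at least $3^{\lfloor n/2\rfloor}$, while Corollary 2 gives at most $\sum_{j\le n/2}\binom nj$.

# Appendices

## A Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* Any two indices of $j\in J$ sum to at most $n$, and each is at most $n_0$. Hence at most one index exceeds $e$. The terms of $B_p$ with no such index sum to $\rho^L$. Those with such an index in a given position sum to at most $((p+1)^n-\rho)\rho^{L-1}$. Theorem 1 now gives the upper bound, and Theorem 9 with $j=(e,\dots,e)$ gives the lower bound.

For the last statement, summing $j_k+j_l\le n$ over all pairs gives $\sum_lj_l\le nL/2$. Equality requires every pair to sum to $n$, which for $L\ge3$ forces $j_l=n/2$ for all $l$. Thus $B_p=\binom n{n/2}^Lp^{nL/2}+O(p^{nL/2-1})$, which matches the lower bound. ∎

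*Proof of Proposition 3.* If $\sigma$ is not monotone, there are $r<s<t$ such that $\sigma(s)$ lies strictly above both $\sigma(r)$ and $\sigma(t)$, or strictly below both. A generic value $y$ between $\sigma(s)$ and the nearer of these two values is then attained inside an increasing piece and inside a decreasing piece. So the one-unit network $\sigma(x)-y$ has at least two regular regions. A zigzag that changes sign inside each of its pieces has $p+1$.

Lemma 12 below gives $2^L$ and $(p+1)^L$ regions, respectively, for width one. Running $n$ copies on separate inputs raises these numbers to the power $n$. ∎

## B Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Clearly $Z(n_0;\mathbf n;0)\le R_p$. For the converse, take a monotone network. By negating activations together with their outgoing weights, we may assume that all activations are nondecreasing. Pick one input from each linear region.

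For $l=L,L-1,\dots,1$ in turn, decrease the biases of layer $l$ slightly. A unit at a breakpoint moves into the piece on its left, so it keeps its state. The later layers have already been moved off their breakpoints, so their states also persist if the change is small enough.

The chosen inputs now lie in distinct open regions. This remains true after replacing each $\sigma(t)$ by the strictly increasing function $\sigma(t)+\eta t$, for small $\eta>0$. ∎

These open regions also survive a small generic perturbation of all weights and slopes. The gradient of a scalar output on a region is a polynomial in those parameters. Different patterns give different polynomials, because they involve different slopes. After the perturbation, the regions therefore carry distinct affine functions, as claimed in Section 2.

*Proof of Lemma 5.* We use induction on the number of hyperplanes. The claim is clear if there are none or if $C$ is empty. Otherwise, delete a hyperplane $H=\{u:u_i=t\}$ to obtain a smaller grid.

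Restoring $H$ adds one to the count only for those cells of the smaller grid in which $C$ has points on both sides of $H$. If there is no such cell, the induction hypothesis suffices. Otherwise $u_i$ is not constant on $C$, and by convexity each such cell meets $C\cap H$. The increase is then at most the number of cells that meet $C\cap H$ in the grid induced on $H$ by the other coordinates.

The set $C\cap H$ is convex and relatively open. By induction, the increase is at most the number of flats of the induced grid that cross it. Each of them is a flat of the original grid, fixing $u_i$ and some further coordinates $I$, and is not a flat of the smaller grid. It crosses $C$, because the projection of the affine hull of $C$ to $\mathbb R^{I\cup\{i\}}$ contains the hyperplane $u_i=t$ and a point outside it. Adding these flats to those counted for the smaller grid proves the claim. ∎

## C Proof of Lemma 8

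Dropping constraints shows that, for every $k$ and every $c\ge0$,

$$T(d;\mathbf n;c)\le T(d;\mathbf n_{1:k};0)\;T(\infty;\mathbf n_{k+1:L};c).\tag{7}$$

We must find a $k$ that gives equality when $c\le d$.

Call $P:\{0,1,2,\dots\}\to\mathbb R\cup\{-\infty\}$ *admissible* if it is finite at $0$, nonincreasing, and concave. We first show by induction on $L$ that $c\mapsto\log T(d;\mathbf n;c)$ is admissible. For the empty list it is $0$ up to $d$ and $-\infty$ afterwards.

Let $L\ge1$ and $n=n_L$. For $0\le j\le n$, put $f(j)=\max_{i\le j}\log m_L(i)$. The ratios $m_L(i+1)/m_L(i)=p(n-i)/(i+1)$ decrease with $i$, so $f$ is concave and nondecreasing. For admissible $P$, define

$$(\Phi P)(c)=\max_{0\le j\le n-c}\big[f(j)+P(\max\{j,c\})\big],$$

with value $-\infty$ for $c>n$. Since $P$ is nonincreasing, replacing $f$ by $\log m_L$ does not change this maximum. By (5), the operator $\Phi$ therefore maps $\log T(d;\mathbf n_{1:L-1};\cdot)$ to $\log T(d;\mathbf n;\cdot)$.

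Put $\varphi=f+P$, a concave function on $\{0,\dots,n\}$, and let $j^*$ maximize it. The monotonicity of $f$ gives

$$(\Phi P)(c)=\begin{cases}\max_{c\le j\le n-c}\varphi(j)&\text{if }c\le n/2,\\ f(n-c)+P(c)&\text{if }n/2<c\le n.\end{cases}\tag{8}$$

For $0\le c\le n$, we claim that

$$(\Phi P)(c)=\min\big\{\varphi(\max\{c,j^*\}),\ \ \varphi(\min\{n-c,j^*\}),\ \ f(n-c)+P(c)\big\}.$$

If $c\le n/2$, the smaller of the first two expressions is the maximum of $\varphi$ on $[c,n-c]$, and the third is at least that maximum. If $c>n/2$, the third is at most both $\varphi(c)$ and $\varphi(n-c)$, and hence at most the first two. This proves the claim. Each of the three expressions is concave and nonincreasing in $c$, so $\Phi P$ is admissible.

We now find $k$, again by induction on $L$. For $L=0$, both sides of (7) equal one. If $c$ exceeds some width, both sides vanish for $k=0$. So assume that $L\ge1$ and $c\le\min\{d,n_1,\dots,n_L\}$.

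Let $P=\log T(d;\mathbf n_{1:L-1};\cdot)$, with $\varphi$ and $j^*$ as above. For $k<L$, let

$$Q_k=\log T(d;\mathbf n_{1:k};0)+\log T(\infty;\mathbf n_{k+1:L-1};\cdot).$$

Each $Q_k$ is admissible, and $Q_k\ge P$ by (7). By induction, for every $t\le d$ there is a $k<L$ with $Q_k(t)=P(t)$. For $k<L$, the logarithms of the two sides of (7) are $(\Phi P)(c)$ and $(\Phi Q_k)(c)$. There are three cases.

*Case 1: $c>n/2$.* Choose $k$ with $Q_k(c)=P(c)$. Equality follows from (8).

*Case 2: $c\le j^*\le n-c$.* Then $(\Phi P)(c)=\varphi(j^*)=(\Phi P)(0)$, so equality holds for $k=L$.

*Case 3: $c\le n/2$ and $j^*\notin[c,n-c]$.* Let $t$ be the endpoint of this interval nearest to $j^*$, so that $(\Phi P)(c)=\varphi(t)$. Either $t=c$ or $t<j^*$, and in both cases $P(t)$ is finite and $t\le d$. Choose $k$ with $Q_k(t)=P(t)$. Then

$$(f+Q_k)(j^*)\ge\varphi(j^*)\ge\varphi(t)=(f+Q_k)(t).$$

By concavity, $f+Q_k$ does not increase as we move from $t$ away from $j^*$. Its maximum on $[c,n-c]$ is therefore attained at $t$, and (8) gives $(\Phi Q_k)(c)=\varphi(t)=(\Phi P)(c)$. ∎

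## D Proof of Theorem 9

We first state the replication principle of Montúfar et al. (2014) in our terms. It holds for arbitrary PWL activations.

**Lemma 12.** *Suppose that the networks $F:\mathbb R^d\to\mathbb R^c$ and $G:\mathbb R^c\to\mathbb R^{c'}$ have $M$ and $M'$ regular regions. For large $\lambda$, the network $x\mapsto G(\lambda F(x))$ has at least $MM'$ regular regions. Its hidden layers are those of $F$ followed by those of $G$.*

*Proof.* The output map of $\lambda F$ is absorbed into the first affine map of $G$. Pick a zero in each regular region of $G$. The image under $F$ of each of its regular regions contains a neighborhood of the origin. For large $\lambda$, its image under $\lambda F$ therefore contains all the chosen zeros. Each pair of regular regions thus yields its own open region, which contains a zero and on which the composition has rank $c'$. ∎

We next define the activation. Let $s$ be the continuous PWL function with breakpoints $1,\dots,p$ that vanishes outside $(1,p)$ and satisfies $s(a)=(-1)^a/4$ for $a=2,\dots,p-1$. Its slopes have absolute value at most $1/2$, so

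$$\sigma(t)=t+s(t)$$

is strictly increasing. At each of the $p-3$ points of $Y=\{a+\tfrac12:a=2,\dots,p-2\}$, the function $s$ vanishes and has nonzero slope.

**Lemma 13.** *Let $j,c\ge0$, $n\ge j+c$, and $d=\max\{j,c\}$. There is a network $\mathbb R^d\to\mathbb R^c$ with one layer of $n$ units, each with activation $\sigma$, that has at least $\binom nj(p-3)^j$ regular regions.*

*Proof.* Index the units by $i=0,\dots,n-1$, and let $0^0=1$. Define $U\in\mathbb R^{n\times j}$, $V\in\mathbb R^{c\times n}$, and $b\in\mathbb R^n$ by

$$U_{iq}=i^q\quad(0\le q<j),\qquad V_{ri}=(-1)^i\binom{n-1}{i}i^r\quad(0\le r<c),\qquad b_i=\Lambda\,i^j,$$

where $\Lambda$ is large. Each entry of $VU$ is an $(n-1)$-th finite difference of a polynomial of degree $r+q\le n-2$, so $VU=0$. The matrix $V$ is a Vandermonde matrix with columns scaled by nonzero numbers, so any $c$ of its columns are independent.

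If $j<c$, choose $U'\in\mathbb R^{n\times(c-j)}$ such that the columns of $VU'$ are the last $c-j$ standard basis vectors of $\mathbb R^c$. If $j\ge c$, let $U'$ have no columns. For $(u,v)\in\mathbb R^j\times\mathbb R^{d-j}$, define

$$g=Uu+U'v+b,\qquad F(u,v)=V(\sigma(g)-b)=VU'v+Vs(g).$$

Choose a set $I$ of $j$ units and a point $y\in Y^I$. Set $v=0$. Then $g_i$ is a polynomial in $i$ of degree $j$, with leading coefficient $\Lambda$ and remaining coefficients $u$. There is a unique $u$ with $g_I=y$, and it gives

$$g_i=\Lambda\prod_{k\in I}(i-k)+O(1)\qquad\text{as }\Lambda\to\infty.$$

For large $\Lambda$, every unit outside $I$ therefore has $g_i\notin[1,p]$. Hence $s(g)=0$, and $(u,0)$ is a zero of $F$ in an open region. Its pattern determines $I$ and $y$, so we obtain $\binom nj(p-3)^j$ distinct regions.

It remains to check the rank. Let $U_I$ and $U'_I$ consist of the rows in $I$, let $V_I$ consist of the columns in $I$, and let $S$ be the diagonal matrix of the slopes of $s$ at $y$. The Jacobian is

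$$\big[\,V_ISU_I\ \big|\ VU'+V_ISU'_I\,\big].$$

Since $SU_I$ is invertible, it has the same column space as $[\,V_I\mid VU'\,]$. If $j\ge c$, then $V_I$ has rank $c$. If $j<c$, the first $j$ rows of $V_I$ form an invertible matrix, and $VU'$ supplies the remaining coordinates. In both cases the rank is $c$. ∎

*Proof of Theorem 9.* Given $j\in J$, let $c_l=\max_{k>l}j_k$ for $0\le l<L$, and let $c_L=0$. Then $c_{l-1}=\max\{j_l,c_l\}$. The definition of $J$ gives $j_l+c_l\le n_l$ and $c_0\le n_0$.

Lemma 13 thus provides a layer of width $n_l$ from $\mathbb R^{c_{l-1}}$ to $\mathbb R^{c_l}$ with at least $\binom{n_l}{j_l}(p-3)^{j_l}$ regular regions. Compose these layers by Lemma 12, and ignore the remaining $n_0-c_0$ inputs. ∎

## E Proof of Theorem 11

Theorem 1 gives the upper bound $B_1$ in both cases. Let $\sigma(t)=\max\{\alpha t,t\}$, which is a homeomorphism of $\mathbb R$.

**(a)** Here $J$ consists of the pairs with $j_1+j_2\le n_1$ and $0\le j_l\le n_l$, so Vandermonde's identity gives the stated value of $B_1$.

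Take $W^1$ of rank $n_1$. Then $h^1$ ranges over all of $\mathbb R^{n_1}$, and its signs give the states of the first layer. Choose the $n_2$ hyperplanes of the second layer so that, together with the $n_1$ coordinate hyperplanes, they are in general position. This arrangement has $\sum_{j\le n_1}\binom{n_1+n_2}{j}$ cells (Zaslavsky, 1975), each with its own pattern.

**(b)** The vectors in $\{0,1\}^L$ contribute $3^L$ to $B_1$. If $n_0\ge2$, the set $J$ also contains the $L$ vectors with one entry equal to $2$ and all others $0$, and each contributes one.

We construct, by induction on $L$, a network with two inputs and invertible weight matrices that has at least $3^L+L$ open regions, together with a line that meets at least $3^L$ of them. Restricting to that line settles $n_0=1$, and ignoring extra inputs settles $n_0>2$. For $L=0$, take the identity map and any line.

Let $G$ be such a network with $L$ layers. Its open regions are dense in the plane, because every layer is a homeomorphism. After an affine change of the input, we may assume that the line is the first coordinate axis. Choose $3^L$ points $(r,0)$ in distinct open regions.

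Consider the curve $h(t)=(\sigma(t+1),\sigma(t-1))$, which is the image of a line under one leaky layer. Its three pieces $t<-1$, $|t|<1$, and $t>1$ lie in distinct open quadrants. Let $\gamma=(1-\alpha)/4$ and

$$a(h)=(1-\gamma)h_1-h_2-(1+\alpha).$$

Then $a(h(-1))=\alpha-1<0$ and $a(h(1))=(1-\alpha)/2>0$. Moreover, $a(h(t))$ tends to $+\infty$ as $t\to-\infty$ and to $-\infty$ as $t\to+\infty$. Thus $a$ changes sign inside each of the three pieces. It also changes sign along each coordinate axis.

Define the invertible affine map $A(h)=(a(h)/\varepsilon,\ \varepsilon h_1)$. For small $\varepsilon>0$ and each chosen $r$, each of the three pieces and each of the two axes contains a point with $a=\varepsilon r$. The map $A$ sends that point to $(r,O(\varepsilon))$. So the image of each of these five sets meets all $3^L$ chosen regions. This persists if we add a small constant to $A$, and we choose the constant so that $A(0)$ lies in an open region of $G$.

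The new network is $G\circ A\circ\sigma$, which has $L+1$ layers. The line $\{(t+1,t-1)\}$ meets at least $3\cdot3^L$ of its open regions.

Finally, its open regions correspond to the parts into which the images under $A$ of the two axes cut the open regions of $G$. A convex open region gains one part for each of these lines that meets it, and one more if it contains their intersection. The total is therefore at least

$$(3^L+L)+2\cdot3^L+1=3^{L+1}+(L+1).\qquad∎$$
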